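# Hidden Signs at the Zeros of Evolutionary Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the evolutionary spectral density of a Gaussian locally stationary linear process determines its distribution asymptotically. At each nondegenerate zero, the process turns out to carry a sign that the density does not record. For smooth filters observed with a vanishing amount of noise, a density with $r$ such zeros corresponds to exactly $2^r$ classes of models. The total variation distance tends to $0$ within a class and to $1$ between classes, and the range of noise levels for which this holds is sharp. Under a generic condition, the signs also decide whether the local Kolmogorov prediction formula is valid. We recover the signs nonparametrically from the short-time Fourier transform of one realization. A zero of one sign is located at rate $(N\log N)^{-1/2}$, and a zero of the other sign at rate $N^{-1+\eta}$ for any $\eta>0$. The first rate is minimax optimal, and the second is optimal up to the factor $N^\eta$.

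**Contents.** 1. Introduction. 2. Problem Formulation. 3. Covariance Matrices and Prediction. 4. Classification of Gaussian Laws. 5. Inference for the Zeros. 6. Proofs of Main Results. References. Appendix A. Supplemental Material.

## 1. Introduction

The evolutionary spectral density $f(u,\theta)$ of Priestley [Pri65] and Dahlhaus [Dah97] is the standard second order summary of a time series whose dynamics change slowly. It is often treated as a complete summary. For instance, Yang and Zhou [YZ22] build simultaneous confidence regions for $f$ from the short-time Fourier transform (STFT). They accept a time-varying ARMA model when its spectral density lies in the region, and then recommend that model for forecasting.

When $\inf f>0$, as [YZ22] assume, this practice is well supported. Dahlhaus [Dah96] expressed the limiting Kullback–Leibler divergence and the Gaussian log-determinant through $f$. Butucea, Meister and Rohde [BMR24] proved asymptotic equivalence with a white noise model whose drift is $\log f$. Ding and Zhou [DZ23] obtained the optimal forecasts from the local covariances, and showed that $\inf f>0$ is equivalent to uniform positive definiteness of the covariance matrices. Positivity is a real restriction in time-varying models, however. A stationary moving average has a unit root only for exceptional parameters. A moving root can cross the unit circle, and no small smooth perturbation of the coefficients removes such a crossing.

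This paper determines what $f$ misses in that case. A root may enter or exit the unit disc, and $f$ does not show which. We call the direction the *sign* of the zero. Our first contribution is a classification: for Gaussian series of length $N$, observed with noise of standard deviation $N^{-1}\ll\sigma_N\ll N^{-1/2}$, the density and the signs together form a complete asymptotic invariant. Models with different signs are asymptotically singular without noise as well. Their optimal forecast errors can also differ over a positive fraction of the sample.

Our second contribution is nonparametric inference for the zeros and their signs, without Gaussianity. We read the sign from a single time-frequency cell of diameter $N^{-1/2}$, so the zero must first be located *faster* than the usual parametric rate. This is possible because each dyadic annulus around the zero contributes a comparable amount of information, which gains a factor $\sqrt{\log N}$. An entering zero then pins a zero of a suitably chirped STFT, and this raises the precision to almost $1/N$. In a one-parameter MA(1) model the error becomes exponentially small.

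Several ingredients have a history elsewhere. The sign is that of Hörmander's bracket [Hör60], which governs approximate null vectors of non-selfadjoint operators [DSZ04]. Trefethen and Chapman [TC04] constructed exponentially accurate null vectors for banded matrices with slowly varying diagonals. Our eigenvalue estimate, Theorem 3.1, combines that mechanism with harmonic approximation [Sim83] and coherent state bounds [Ber72, Dau88], and serves here as a tool. Zero modes are known to alter block Toeplitz determinants [BDES19]. Invertibility of a time-varying moving average is known not to be a pointwise root condition [GA78, Hal86].

On the statistical side, stationary moving average unit roots give the parametric rate $1/N$ [DD96, DS11], and a $\sqrt{N\log N}$ rate occurs for certain truncated densities [Woo72]. Spectrogram zeros have been studied for white and stationary coloured noise [Fla15, BFC20, EKR26]. To our knowledge, the classification, the general prediction dichotomy and the inference results below are new.

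Section 2 defines the signs. Sections 3 and 4 give their effect on prediction and on the law of the sample, and Section 5 treats inference. The theorems are proved in Section 6, with four technical lemmas deferred to Appendix A.

## 2. Problem Formulation

Write $i=\sqrt{-1}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $w=(u,\theta)$. Subscripts $u$ and $\theta$ on a function of $w$ denote partial derivatives. We use $\|\cdot\|$ for the $\ell^2$ and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Positive constants $c,C$ do not depend on $N$, and bounds are asserted for large $N$.

**Definition 2.1** (Locally stationary linear process). Let $\epsilon_t$ be i.i.d. with mean $0$ and variance $1$. For real functions $a_j$, put
$$X_t=\sum_{j\ge0}a_j(t/N)\epsilon_{t-j},\quad 1\le t\le N,\qquad A(u,\theta)=\sum_{j\ge0}a_j(u)e^{ij\theta}.\tag{2.1}$$
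We call $A$ the filter. The evolutionary spectral density is $f=F/2\pi$, where $F=|A|^2$. Its zero set in $[0,1]\times\mathbb T$ is denoted by $\mathcal Z$.

- **Condition (a):** The $a_j$ are smooth, and for some $\rho<1$ we have $\sup_u|a_j^{(k)}(u)|\le C_k\rho^j$ for all $j,k\ge0$.
- **Condition (b):** Every $z=(u_z,\theta_z)\in\mathcal Z$ has $0<u_z<1$ and a nonsingular Hessian $H_z=\nabla^2F(z)$.

A filter satisfying (a) and (b) is called *regular*. Condition (a) covers smooth time-varying MA filters and rational filters with a stable denominator. For a regular filter, $\mathcal Z$ is finite and
$$c\,d(w)^2\le F(w)\le C\,d(w)^2,\qquad d(w):=\min\{1,\operatorname{dist}(w,\mathcal Z)\}.\tag{2.2}$$

Since $y^\top H_zy=2|A_u(z)y_1+A_\theta(z)y_2|^2$, the numbers $A_u(z)$ and $A_\theta(z)$ are linearly independent over $\mathbb R$. The following definition therefore covers every zero.

**Definition 2.2** (Sign of a zero). Let $\gamma_z=\alpha_z+i\beta_z:=iA_u(z)/A_\theta(z)$. The zero $z$ is *entering* if $\alpha_z>0$ and *exiting* if $\alpha_z<0$. The number of entering zeros is denoted by $m$.

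Direct calculation gives
$$H_z=2|A_\theta(z)|^2\begin{pmatrix}\alpha_z^2+\beta_z^2&\beta_z\\ \beta_z&1\end{pmatrix}.\tag{2.3}$$
For a positive definite matrix $H$, put $\Gamma(H):=(\sqrt{\det H}+iH_{12})/H_{22}$. Then $\Gamma(H_z)=|\alpha_z|+i\beta_z$. Thus $f$ determines $|A_\theta(z)|$, $\beta_z$ and $|\alpha_z|$.

**Remark 2.3.** Near $u_z$, the power series $\sum_ja_j(u)\zeta^j$ has a simple root $\xi_z(u)$ with $\xi_z(u_z)=e^{i\theta_z}$. Implicit differentiation gives $\xi_z'(u_z)/\xi_z(u_z)=-\gamma_z$. So $z$ is entering exactly when this root enters the unit disc. The mirror zero $\bar z=(u_z,-\theta_z)$ has $\gamma_{\bar z}=\overline{\gamma_z}$ and hence the same sign.

Some statements also use the following condition, which holds whenever one real root or one conjugate pair crosses at a time.

- **Condition (c):** Zeros with the same time coordinate have the same sign.

**Example 2.4** (Two MA(1) models with one spectrum). Let $b(u)=e^{u-1/2}$ and $b_t=b(t/N)$, and consider
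$$X_t=\epsilon_t-b_t\epsilon_{t-1},\qquad \tilde X_t=b_t\epsilon_t-\epsilon_{t-1}.$$
Both have $F=1+b(u)^2-2b(u)\cos\theta$, which vanishes only at $(1/2,0)$. This zero is entering for $X$, with $\gamma=1$, and exiting for $\tilde X$, with $\gamma=-1$.

**Definition 2.5** (Short-time Fourier transform). Set $n=\sqrt N$. For a Schwartz function $g$, let
$$(\Psi_wg)_t=n^{-1/2}g\Big(\frac{t-uN}{n}\Big)e^{i\theta t},\qquad t\in\mathbb Z,$$
and write $X(v)=\sum_{t=1}^Nv_tX_t$. Fix a real, even taper $\tau\in C^\infty(\mathbb R)$ supported in $[-1/2,1/2]$, with $\int\tau^2=1$, and put $\psi_w=\Psi_w\tau$. For $\operatorname{Re}\gamma>0$, let $g_\gamma(x)=(\operatorname{Re}\gamma/\pi)^{1/4}e^{-\gamma x^2/2}$. Define
$$I(w)=|X(\psi_w)|^2,\qquad J(w,\gamma)=X(\Psi_wg_\gamma).$$

Apart from the rounding of $uN$, $I/2\pi$ is the local periodogram of [YZ22] with window length $\sqrt N$.

## 3. Covariance Matrices and Prediction

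Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the covariance matrix $\Sigma$ of $(X_1,\dots,X_N)$.

**Theorem 3.1.** *For a regular filter,*
$$\lambda_k\le CN^{-2}\quad(k\le m),\qquad \lambda_k\ge ck/N\quad(k>m).$$
*If $m\ge1$ and Condition (c) holds, then $\lambda_1\le e^{-cN}$.*

*Proof.* See Section 6.2. ∎

Let $V_t$ be the mean squared error of the best linear predictor of $X_t$ from $X_1,\dots,X_{t-1}$. Kolmogorov's formula for the process frozen at time $u$ gives the prediction error
$$K(u)=\exp\Big\{\frac1{2\pi}\int_{\mathbb T}\log F(u,\theta)\,d\theta\Big\}.$$
By (2.2), $K$ is positive and continuous. We compare the two errors through $q_N(u)=\log\{V_{\lceil uN\rceil}/K(u)\}$.

**Theorem 3.2.** *Let $A$ be regular.*

1. *If no zero is entering, then $\int_0^1|q_N|\to0$.*
2. *If some zero is entering and Condition (c) holds, then $\limsup_N\int_0^1q_N<0$. If in addition $a_0$ never vanishes, then $q_N\le-c$ on a set of measure at least $c$.*

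*Proof.* See Section 6.3. ∎

**Example 3.3** (Example 2.4 continued). Iterating $\epsilon_t=X_t+b_t\epsilon_{t-1}$ shows that
$$1\le V_t\le1+(b_1\cdots b_t)^2=1+e^{t(t+1-N)/N}.$$
Hence $V_{\lceil uN\rceil}\to1$ for every $u\in(0,1)$. For $\tilde X$ the error is at least $b_t^2$. Throughout the second half of the sample, the two series have the same spectrum but different limiting forecast errors.

## 4. Classification of Gaussian Laws

In this section the innovations are Gaussian. We observe $X_t+\sigma_N\epsilon_t'$ for $1\le t\le N$, where $\sigma_N\ge0$ and $\epsilon'$ is an independent standard Gaussian white noise. Let $\mathrm{TV}_N$ be the total variation distance between the laws of this sample under two filters $A$ and $\tilde A$.

**Theorem 4.1.** *Let $A$ and $\tilde A$ be regular filters with the same spectral density.*

1. *Suppose that all their signs agree. If $m=0$, then $\mathrm{TV}_N\le C\sqrt{\log N/N}$ for every $\sigma_N\ge0$. If $m\ge1$, then*
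$$\mathrm{TV}_N\le C\Big(\sqrt{\frac{\log N}{N}}+\frac1{N\sigma_N}\Big).$$
2. *Suppose that some sign differs. Then $\mathrm{TV}_N\to1$ if $\sqrt N\sigma_N\to0$, and $\mathrm{TV}_N\to0$ if $\sqrt N\sigma_N\to\infty$.*
3. *Suppose that $A$ satisfies Condition (c), has $m\ge1$, and has no zero at frequency $0$ or $\pi$. Then there is an $\tilde A$ as in part 1 such that $\mathrm{TV}_N\to1$ whenever $N\sigma_N\to0$.*

*Proof.* See Section 6.4. ∎

**Corollary 4.2.** *Let $f$ be the spectral density of a regular filter, with $r$ zeros in $(0,1)\times[0,\pi]$. Every assignment of signs to these zeros is realized by a regular filter with density $f$. Hence, if $N^{-1}\ll\sigma_N\ll N^{-1/2}$, these filters form exactly $2^r$ classes, with $\mathrm{TV}_N\to0$ within a class and $\mathrm{TV}_N\to1$ between classes.*

*Proof.* See Section 6.5. ∎

Parts 2 and 3 of Theorem 4.1 show that both noise thresholds are sharp.

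## 5. Inference for the Zeros

### 5.1. The procedure

Fix $\eta\in(0,1/10)$, and put $\delta=N^{-1/2+\eta}$ and $h=N^{-\eta}$. Let $\mathcal G$ be a rectangular grid on $[2h,1-2h]\times\mathbb T$ with spacings in $[\delta,2\delta]$. Let $\omega$ be a smooth function supported in the unit disc, with integral $1$ and vanishing moments of orders $1,\dots,\lceil1/\eta\rceil$.

1. Let $S(w)$ be the average of $I$ over the disc of radius $\delta$ around $w$. Call $\tilde z\in\mathcal G$ a *pilot* if $S(\tilde z)\le\delta$ and $\tilde z$ minimizes $S$ among the grid points within distance $h$ of it. Break ties in a fixed order.
2. For each pilot, compute
$$\hat H=h^{-4}\int(\nabla^2\omega)(y/h)\,I(\tilde z+y)\,dy,\qquad \hat G=\frac1{\pi\eta\log N}\int_{\delta\le|y|\le\delta/h}\frac{y}{|y|^4}\,I(\tilde z+y)\,dy.$$
Discard the pilot unless $\hat H$ is positive definite. Set $\hat z=\tilde z-\hat H^{-1}\hat G$ and $\hat\gamma=\Gamma(\hat H)$.
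3. Compute $\hat Q=N|J(\hat z,\hat\gamma)|^2/\sqrt{\det\hat H}$. Declare the zero entering if $\hat Q\le(\log N)^{-1/2}$, and exiting otherwise.
4. If it is declared entering, let $\check z$ be a zero of $J(\cdot,\hat\gamma)$ nearest to $\hat z$. If there is none, set $\check z=\hat z$.

### 5.2. Convergence rates and optimality

**Theorem 5.1.** *Let $A$ be regular and let $\epsilon_0$ have moments of all orders. With probability tending to one, the procedure returns exactly one estimate for each $z\in\mathcal Z$ and no others, and all declared signs are correct. Moreover:*

1. *$|\hat z-z|=O_{\mathbb P}\big((N\log N)^{-1/2}\big)$.*
2. *If $z$ is exiting, then $\hat Q$ converges in law to $\chi^2_1$ when $\theta_z\in\{0,\pi\}$, and to the standard exponential law otherwise.*
3. *If $z$ is entering, then $\hat Q=O_{\mathbb P}(1/\log N)$ and $|\check z-z|=O_{\mathbb P}(N^{-1+\eta})$.*

*Proof.* See Section 6.6. ∎

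Call $(A_N)$ a *regular sequence* if Condition (a) holds with constants independent of $N$ and $A_N$ converges uniformly to a regular filter. Its derivatives and zeros then converge too. The rates in Theorem 5.1 hold along such sequences, with $z$ a zero of $A_N$. This is because the proof uses only the constants in (a) and (2.2), and the distances of the zeros from each other and from the boundary.

**Theorem 5.2.** *Let the innovations be Gaussian, let $A$ be regular, and let $z\in\mathcal Z$. Consider either of two cases:*

1. *all zeros are exiting, and $r_N=(N\log N)^{-1/2}$;*
2. *$z$ is entering, $\theta_z\notin\{0,\pi\}$, and $r_N=N^{-1}$.*

*Then there is a regular sequence $(A_N)$ with zeros $z_N\to z$ of the same sign as $z$, such that every estimator $z^*$ satisfies*
$$\max\big\{\mathbb P_A(|z^*-z|\ge cr_N),\ \mathbb P_{A_N}(|z^*-z_N|\ge cr_N)\big\}\ge\tfrac14.$$

*Proof.* See Section 6.7. ∎

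**Remark 5.3.** We do not know whether the factor $N^\eta$ can be removed, or whether the lower bound $1/N$ holds at frequencies $0$ and $\pi$. Also, $\hat Q$ separates the two signs only by a factor $\log N$, so we make no claim about its accuracy in moderate samples.

### 5.3. Applications

**Example 5.4** (Model validation). A check that uses a fitted model only through its spectral density gives the same verdict on all $2^r$ classes of Corollary 4.2. Theorem 5.1 supplies the missing check. Rejecting when $\hat Q$ is below the lower $\alpha$-quantile of the law in part 2 tests the hypothesis that a given zero is exiting. The test has asymptotic level $\alpha$ and power tending to one.

In a parametric model the pinned zero can be far more accurate.

**Corollary 5.5.** *Let $X_t=\epsilon_t-e^{t/N-\vartheta}\epsilon_{t-1}$ with $\vartheta\in(0,1)$ unknown, and let $\epsilon_0$ have moments of all orders. Let $\check u$ be the time coordinate of the zero of $J(\cdot,1)$ nearest to $\hat z$. Then, for some $c=c(\vartheta)>0$,*
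$$\check u+\frac1{2N}-\vartheta=O_{\mathbb P}(e^{-cN}).$$

*Proof.* See Section 6.8. ∎

## 6. Proofs of Main Results

### 6.1. Preliminaries

Let $\mathcal S$ be the class of smooth functions on $\mathbb R\times\mathbb T$ that are bounded together with all their derivatives. For $B=\sum_{j\in\mathbb Z}b_j(u)e^{ij\theta}\in\mathcal S$, define $T_B$ on $\ell^2(\mathbb Z)$ by
$$(T_Bv)_s=\sum_tb_{t-s}(t/N)v_t.$$
We often use Schur's bound: a matrix with $|M_{st}|\le c_{t-s}$ has norm at most $\sum_jc_j$.

Extend $A$ to an element of $\mathcal S$ with $|A|\ge c$ for $u\notin[0,1]$. To do so, extend it smoothly to a slightly larger time interval. Then compose with a smooth, monotone, eventually constant map of $\mathbb R$ into that interval which fixes $[0,1]$ pointwise. Now (2.2) holds on $\mathbb R\times\mathbb T$.

Put $T=T_A$. Let $P$ be the projection onto $\mathbb C^N$, regarded as the sequences supported in $\{1,\dots,N\}$. Then
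$$X(v)=\sum_s(TPv)_s\epsilon_s,\qquad \Sigma=PT^*TP.\tag{6.1}$$

**Lemma 6.1.** *For $B,E\in\mathcal S$, in operator norm,*
$$T_B^*=T_{\bar B}+\tfrac iNT_{\bar B_{u\theta}}+O(N^{-2}),\qquad T_BT_E=T_{BE}+\tfrac iNT_{B_uE_\theta}+O(N^{-2}).$$

*Proof.* See Appendix A.1. ∎

**Lemma 6.2.** *Let $B\in\mathcal S$. Uniformly in $w$, and in $g,\tilde g$ in bounded subsets of the Schwartz space,*
$$T_B\Psi_wg=\Psi_w\big[B(w)g+n^{-1}\{B_u(w)xg-iB_\theta(w)g'\}\big]+O(N^{-1})\quad\text{in }\ell^2,$$
*and $\langle\Psi_wg,\Psi_w\tilde g\rangle=\int g\,\overline{\tilde g}+O(N^{-1})$. For fixed $w\ne w'$, $\langle\Psi_wg,\Psi_{w'}\tilde g\rangle\to0$.*

*Proof.* See Appendix A.2. ∎

**Lemma 6.3.** *Let $d\mu=(N/2\pi)\,du\,d\theta$ on $\mathbb R\times\mathbb T$. For $B\in\mathcal S$ and $v\in\ell^2(\mathbb Z)$,*
$$\int|\langle v,\psi_w\rangle|^2d\mu=\|v\|^2,\qquad \int|B(w)|^2|\langle v,\psi_w\rangle|^2d\mu=\|T_Bv\|^2+O(\|v\|^2/N).$$

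*Proof.* See Appendix A.3. ∎

**Lemma 6.4.** *Uniformly on $[1/n,1-1/n]\times\mathbb T$, we have $\mathbb EI(w)=F(w)+O(1/N)$. Suppose that $\epsilon_0$ has moments of all orders. If $\phi$ is real, bounded and supported in that set, then for $p\ge2$,*
$$\Big\|\int\phi\,(I-\mathbb EI)\,dw\Big\|_p^2\le\frac{C_p}N\int\phi^2\,(F+N^{-1})^2\,dw.$$

*Proof.* See Appendix A.4. ∎

We record three consequences. By Lemma 6.1,
$$T^*T=T_F+N^{-1}T_{E_A}+O(N^{-2}),\qquad E_A:=i(\bar A_uA)_\theta,\tag{6.2}$$
and $E_A(z)=-\overline{\gamma_z}\,|A_\theta(z)|^2$ for $z\in\mathcal Z$.

For $z\in\mathcal Z$, the norm of $(1-P)\Psi_zg$ decays faster than any power of $N$. So Lemma 6.2 gives
$$TP\Psi_zg=-in^{-1}A_\theta(z)\,\Psi_z[g'+\gamma_zxg]+O(N^{-1}).\tag{6.3}$$

Finally, take $g=g_{\Gamma(H_z)}$ and put $\varphi_z=P\Psi_zg$. Here $g'+\gamma_zxg=(\alpha_z-|\alpha_z|)xg$ and $\int|xg|^2=1/(2|\alpha_z|)$. By (2.3),
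$$\|T\varphi_z\|=O(N^{-1})\ \text{ if $z$ is entering},\qquad N\|T\varphi_z\|^2\to\sqrt{\det H_z}\ \text{ if $z$ is exiting}.\tag{6.4}$$

### 6.2. Proof of Theorem 3.1

*Step 1: the small eigenvalues.* Let $\mathcal V$ be the span of the $\varphi_z$ over entering zeros $z$. These vectors are asymptotically orthonormal by Lemma 6.2. Hence $\dim\mathcal V=m$, and (6.4) gives $\|Tv\|\le C\|v\|/N$ on $\mathcal V$. The bound for $k\le m$ follows from the min-max principle.

*Step 2: the gap.* We claim that
$$\|Tv\|^2\ge c\|v\|^2/N\qquad\text{for all }v\in\mathbb C^N\text{ with }v\perp\mathcal V.\tag{6.5}$$
If not, then along a subsequence there are unit vectors $v=v_N\perp\mathcal V$ in $\mathbb C^N$ with $n\|Tv\|\to0$.

For each Schwartz $g$, we have $\limsup|\langle v,\Psi_zg\rangle|\le\|g\|_{L^2}$. A diagonal argument gives a further subsequence and functions $\ell_z\in L^2(\mathbb R)$ such that $\langle v,\Psi_zg\rangle\to\int\ell_z\bar g$ for all Schwartz $g$ and all $z\in\mathcal Z$. Lemmas 6.1 and 6.2, applied to $T^*$, give
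$$0=\lim n\langle Tv,\Psi_zg\rangle=\int\ell_z\,\{A_u(z)x\bar g+iA_\theta(z)\bar g'\}.$$
Thus $\ell_z'=-\gamma_zx\ell_z$ as distributions, and $\ell_z$ is a multiple of $e^{-\gamma_zx^2/2}$. If $z$ is exiting, square integrability forces $\ell_z=0$. If $z$ is entering, $v\perp\varphi_z$ forces $\ell_z=0$.

For $w=z+y/n$, the vector $\psi_w$ is a unimodular multiple of $\Psi_z[\tau(x-y_1)e^{iy_2x}]$, and $d\mu=dy/2\pi$. By bounded convergence, for every fixed $R$,
$$\int_{d(w)\le R/n}|\langle v,\psi_w\rangle|^2d\mu\to0.$$
By (2.2) and Lemma 6.3, the integral over $d(w)>R/n$ is at most $CNR^{-2}(\|Tv\|^2+1/N)\le CR^{-2}$. For large $R$ this contradicts $\|v\|=1$. So (6.5) holds, and $\lambda_{m+1}\ge c/N$.

*Step 3: linear growth.* Let $e_1,\dots,e_N$ be real orthonormal eigenvectors of $\Sigma$, and put $\varrho(w)=\sum_{l\le k}|\langle e_l,\psi_w\rangle|^2$. Then $\varrho\le\|\psi_w\|^2\le C$ and $\int\varrho\,d\mu=k$.

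By (2.2), $\mu(F\le s)\le CNs$ for small $s$. So for a small constant $c_1$, at least half of the mass of $\varrho$ lies in $\{F>c_1k/N\}$. Lemma 6.3 gives
$$k\lambda_k\ge\sum_{l\le k}\|Te_l\|^2\ge\frac{c_1k^2}{2N}-\frac{Ck}N.$$
This proves the lower bound for $k$ above a fixed constant. Step 2 covers the remaining $k>m$.

*Step 4: exponential smallness.* Choose $u_1<u_2$ in $(0,1)$ so that $[u_1,u_2]$ contains the time of an entering zero in its interior, and no other zero time. Let $W(u)$ be the winding number of $A(u,\cdot)$, which is the number of roots in the unit disc. Remark 2.3 and Condition (c) give $W(u_2)>W(u_1)$.

Define $T^\circ$ like $T$, with the coefficients frozen at $u_1$ for $u<u_1$ and at $u_2$ for $u>u_2$. For fixed $N$, it is a compact perturbation of the direct sum of two Toeplitz operators. These have symbol $A(u_1,\cdot)$ on a left half-line and $A(u_2,\cdot)$ on a right half-line.

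A Toeplitz operator with a continuous nonvanishing symbol is Fredholm. Its index is the winding number times the index for the symbol $e^{i\theta}$ [BS06]. That symbol gives the shift $v\mapsto(v_{s+1})_s$, which has index $1$ on the right half-line and $-1$ on the left. Hence $T^\circ$ has index $W(u_2)-W(u_1)>0$, and $T^\circ v=0$ for some unit vector $v$.

Fix a small $\varepsilon>0$ and put $t_0=(u_2-\varepsilon)N$. Let $\chi$ be multiplication by $\mathbf 1\{t>t_0\}$, and let $\Lambda$ be multiplication by $\exp(\varepsilon\min\{(t-t_0)_+,N\})$. Condition (a) and Schur's bound give
$$\|\Lambda T^\circ\Lambda^{-1}\|\le C,\qquad \|(\Lambda T^\circ\Lambda^{-1}-T_{A(u_2,\cdot)})\chi\|\le C\varepsilon.$$
The convolution operator $T_{A(u_2,\cdot)}$ is bounded below by $\min_\theta|A(u_2,\theta)|>0$. For small $\varepsilon$, therefore,
$$c\|\Lambda\chi v\|\le\|\Lambda T^\circ\chi v\|=\|\Lambda T^\circ\Lambda^{-1}(1-\chi)v\|\le C.$$
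So the part of $v$ on $t>u_2N$ has norm $O(e^{-\varepsilon^2N})$. The same argument applies on $t<u_1N$.

Let $v^0$ be the restriction of $v$ to $[u_1N,u_2N]$. Then $\|v^0\|\to1$, while $Tv^0=T^\circ(v^0-v)$ is exponentially small. ∎

### 6.3. Proof of Theorem 3.2

Predict $X_{\lceil uN\rceil}$ from $p$ past values, using the optimal coefficients of the process frozen at $u$. Let $N\to\infty$ and then $p\to\infty$. The stationary Kolmogorov formula gives $\limsup_Nq_N(u)\le0$ for $u>0$. Since $q_N\le C$, we obtain $\int q_N^+\to0$.

Next we use the moment argument of [KMS53]. We have $\|(1-P)T_FP\|_{\rm HS}=O(1)$. So Lemma 6.1 gives, for each integer $p\ge1$,
$$\frac1N\operatorname{tr}\Sigma^p=\frac1N\operatorname{tr}(PT_{F^p}P)+o(1)\to\frac1{2\pi}\int_0^1\!\!\int_{\mathbb T}F^p.$$
The empirical law of the $\lambda_k$ thus converges to the law of $F$ at a uniform point of $[0,1]\times\mathbb T$. Theorem 3.1 gives $N^{-1}\sum_{k>m}\log^2\lambda_k\le C$. By uniform integrability, $N^{-1}\sum_{k>m}\log\lambda_k\to\int_0^1\log K$.

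Since $\prod_tV_t=\det\Sigma$, it follows that
$$\int_0^1q_N=\frac1N\sum_{k\le m}\log\lambda_k+o(1),$$
where both sides may be $-\infty$. If $m=0$, this and $\int q_N^+\to0$ prove part 1. In part 2, the right side is at most $-c$ by Theorem 3.1. If $a_0$ never vanishes, then $V_t\ge a_0(t/N)^2$ bounds $q_N$ from below, which gives the last assertion. ∎

### 6.4. Proof of Theorem 4.1

For covariance matrices $M,M'$ with $M$ positive definite,
$$\mathrm{TV}\{\mathcal N(0,M),\mathcal N(0,M')\}\le C\|M^{-1/2}(M'-M)M^{-1/2}\|_{\rm HS}.\tag{6.6}$$
This follows from Pinsker's inequality when the norm is at most $1/2$, and is trivial otherwise.

Let tildes refer to $\tilde A$. Put $D=\Sigma-\tilde\Sigma$, $D_{kl}=\langle De_k,e_l\rangle$ and $\nu_k=\lambda_k+\sigma_N^2$. Then
$$\mathrm{TV}_N^2\le C\sum_{k\le l}\frac{D_{kl}^2}{\nu_k\nu_l}.\tag{6.7}$$
The spectra agree on $[0,1]$. So (6.2) gives $D=N^{-1}PT_EP+O(N^{-2})$ with $E=E_A-E_{\tilde A}$. In particular, $\|D\|\le C/N$.

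*Part 1.* By (2.3), equal signs imply $\gamma_z=\tilde\gamma_z$ and $|A_\theta(z)|=|\tilde A_\theta(z)|$. So $E$ vanishes on $\mathcal Z$, and $|E|^2\le CF$ by (2.2). Lemma 6.3 then gives $\|T_Ev\|^2\le C(\|Tv\|^2+\|v\|^2/N)$. Consequently
$$\sum_lD_{kl}^2=\|De_k\|^2\le CN^{-2}(\lambda_k+N^{-1}).$$
By Theorem 3.1, the terms of (6.7) with $k>m$ contribute at most
$$CN^{-2}\sum_{k>m}\lambda_k^{-1}\le C\log N/N.$$
This settles the case $m=0$.

For $m\ge1$ we may assume $N\sigma_N\ge1$. The terms with $k\le m<l$ contribute at most $CN^{-3}/(\sigma_N^2N^{-1})=C(N\sigma_N)^{-2}$.

It remains to treat $k,l\le m$. The space $\mathcal V$ is the same for both filters. Write $e_k=\varphi+v$ with $\varphi\in\mathcal V$ and $v\perp\mathcal V$. Then $\|Tv\|\le\|Te_k\|+\|T\varphi\|\le C/N$, so (6.5) gives $\|v\|^2\le C/N$. Hence
$$\|\tilde Tv\|^2\le\|Tv\|^2+\|D\|\,\|v\|^2\le CN^{-2},$$
and so $\|\tilde Te_k\|\le C/N$. Therefore $D_{kl}=\langle Te_k,Te_l\rangle-\langle\tilde Te_k,\tilde Te_l\rangle=O(N^{-2})$. These terms contribute at most $C(N\sigma_N)^{-4}$.

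*Part 2.* Suppose $z$ is entering for $A$ and exiting for $\tilde A$. The matrices $TP$ and $\tilde TP$ are real. By (6.4), one of $\operatorname{Re}\varphi_z$ and $\operatorname{Im}\varphi_z$, say $v$, satisfies $\|Tv\|^2\le CN^{-2}$ and $\|\tilde Tv\|^2\ge c/N$.

The corresponding linear statistic is centered Gaussian under both models, with variance ratio $O(N^{-1}+N\sigma_N^2)$. So $\mathrm{TV}_N\to1$ if $N\sigma_N^2\to0$. For the other assertion, (6.7) and Theorem 3.1 give
$$\mathrm{TV}_N^2\le C\|D\|^2\sum_k\nu_k^{-2}\le C\{(N\sigma_N^2)^{-2}+(N\sigma_N^2)^{-1}\}.$$

*Part 3.* Let $\kappa(u)=\frac14\arctan u$, and consider the all-pass filter
$$U=\frac{\kappa+e^{i\theta}}{1+\kappa e^{i\theta}},\qquad |U|=1,\qquad \frac{iU_u}{U}=\frac{2\kappa'\sin\theta}{|1+\kappa e^{i\theta}|^2}.\tag{6.8}$$
Then $\tilde A=UA$ is regular, with the same density and signs as $A$. Since $U_uA_\theta\ne0$ on $\mathcal Z$, we have $|U_uA_\theta|^2+F\ge c$ everywhere.

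Theorem 3.1 gives $\|Te_1\|\le e^{-cN}$, so Lemma 6.3 gives $\|T_{U_uA_\theta}e_1\|\ge c$. By Lemma 6.1,
$$\tilde Te_1=T_UTe_1-\tfrac iNT_{U_uA_\theta}e_1+O(N^{-2}),$$
whence $\|\tilde Te_1\|\ge c/N$. If $N\sigma_N\to0$, the variance ratio in the direction $e_1$ tends to zero. ∎

### 6.5. Proof of Corollary 4.2

Choose smooth curves $r_z:[0,1]\to\mathbb C$ such that $r_z=\xi_z$ near $u_z$, $|r_z(u)|\ne1$ for $u\ne u_z$, and $r_{\bar z}=\overline{r_z}$. For example, compose $\xi_z$ with a smooth monotone map into a small neighbourhood of $u_z$ that is the identity near $u_z$.

The function $\sum_ja_j(u)\zeta^j/\prod_z(\zeta-r_z(u))$ is smooth in $u$. By compactness, it is analytic and zero-free in a fixed annulus around $|\zeta|=1$. Let $F_0$ be its squared modulus on the circle. The Fourier coefficients $c_j(u)$ of $\log F_0$ are real and satisfy bounds of the form in Condition (a). Hence
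$$A_0=\exp\Big(\frac{c_0}2+\sum_{j\ge1}c_je^{ij\theta}\Big)$$
satisfies (a), has no zeros, and has $|A_0|^2=F_0$.

For each $z$, multiply $A_0$ by either $e^{i\theta}-r_z(u)$ or $1-\overline{r_z(u)}e^{i\theta}$, making the same choice for $z$ and $\bar z$. The two factors have equal modulus, and their roots cross the circle in opposite directions. The product is thus a regular filter with density $f$ and any prescribed signs. Theorem 4.1 completes the proof. ∎

### 6.6. Proof of Theorem 5.1

*Step 1: the pilots.* By (2.2) and Lemma 6.4, uniformly on $\mathcal G$,
$$\mathbb ES(w)\asymp d(w)^2+\delta^2,\qquad \|S(w)-\mathbb ES(w)\|_p\le C_pN^{-\eta}\{d(w)^2+\delta^2\}.$$
The grid has $O(N)$ points. Take $p>1/\eta$ and apply Markov's inequality. With probability tending to one, $S(w)\asymp d(w)^2+\delta^2$ on all of $\mathcal G$.

On this event, the points with $S\le\delta$ form one nonempty cluster around each zero, of radius $O(\sqrt\delta)=o(h)$. Each cluster contains exactly one pilot, namely its minimizer. This pilot has $S(\tilde z)\le C\delta^2$, and hence $|\tilde z-z|\le C\delta$.

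Only boundedly many grid points satisfy the last inequality. As in Le Cam's discretization device, it therefore suffices to bound $\hat H$ and $\hat G$ for deterministic $\tilde z$ with $|\tilde z-z|\le C\delta$.

*Step 2: the Newton step.* Replace $I$ by $F$ in $\hat H$ and integrate by parts. The vanishing moments of $\omega$ give $\nabla^2F(\tilde z)+O(1/N)=H_z+O(\delta)$. By Lemma 6.4, the remaining bias is $O(N^{-1}h^{-2})=O(\delta)$. Since $F+1/N\le Ch^2$ on the domain of integration, each entry has variance $O(N^{-1}h^{-2})=O(\delta^2)$. Thus
$$\hat H=H_z+O_{\mathbb P}(\delta),\qquad \hat\gamma=\gamma_*+O_{\mathbb P}(\delta),\qquad\gamma_*:=\Gamma(H_z).\tag{6.9}$$

Now replace $I$ by $F$ in $\hat G$, and expand $F$ around $\tilde z$. The constant and quadratic terms vanish by symmetry. The integral of $yy^\top/|y|^4$ over the annulus is $\pi\eta\log N$ times the identity, so the linear term gives $\nabla F(\tilde z)$.

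The cubic remainder contributes $O(\delta^2/h^2)=O(N^{-1+4\eta})$. The difference $\mathbb EI-F$ contributes $O(1/(N\delta))=O(N^{-1/2-\eta})$. On the annulus, $F(\tilde z+y)+1/N\le C|y|^2$. So Lemma 6.4 bounds the variance of each coordinate of $\hat G$ by
$$\frac{C}{N\log^2N}\int_{\delta\le|y|\le\delta/h}\frac{dy}{|y|^2}\le\frac{C}{N\log N}.$$
Since $\nabla F(\tilde z)=H_z(\tilde z-z)+O(\delta^2)$, these bounds and (6.9) prove part 1.

*Step 3: a holomorphic expansion.* Let $e_{\zeta,\gamma}(x)=\exp(-\gamma x^2/2+\zeta x)$, where $(\zeta,\gamma)$ ranges over
$$\Omega=\{|\zeta|<3,\ |\gamma-\gamma_*|<\tfrac12\operatorname{Re}\gamma_*\}\subset\mathbb C^2.$$
Define the random holomorphic functions
$$\Phi(\zeta,\gamma)=nX(\Psi_ze_{\zeta,\gamma}),\qquad \Xi(\zeta,\gamma)=\sum_s(\Psi_ze_{\zeta,\gamma})_s\,\epsilon_s.$$
Expanding the square in $g_\gamma(x-y_1)$ gives
$$nJ(z+y/n,\gamma)=(\operatorname{Re}\gamma/\pi)^{1/4}e^{-\gamma y_1^2/2+iy_2u_zn}\,\Phi(\gamma y_1+iy_2,\gamma).\tag{6.10}$$
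By (6.1) and (6.3),
$$\Phi=-iA_\theta(z)\{\zeta\,\Xi+(\gamma_z-\gamma)\,\partial_\zeta\Xi\}+n^{-1}R,\tag{6.11}$$
where $R$ is holomorphic and $\sup_\Omega\mathbb E(|\Xi|^2+|R|^2)\le C$. By Cauchy's formula, the suprema of $\Xi$, $R$ and their derivatives over compact subsets of $\Omega$ are $O_{\mathbb P}(1)$. We may therefore insert data-dependent arguments into (6.11).

Let $g$ be $g_{\gamma_*}$ or $xg_{\gamma_*}$. The sum $\sum_s(\Psi_zg)_s\epsilon_s$ has uniformly small coefficients. By Lindeberg's theorem it is asymptotically normal, with second absolute moment $\int|g|^2$. If $\theta_z\in\{0,\pi\}$, then $\gamma_*$ and the sum are real. Otherwise the limit is circular complex normal, because $\langle\Psi_zg,\Psi_{\bar z}\bar g\rangle\to0$. In either case $1/\Xi(0,\gamma_*)=O_{\mathbb P}(1)$.

*Step 4: the sign.* At $\hat z$ we have $y=O_{\mathbb P}((\log N)^{-1/2})$. If $z$ is exiting, then $\gamma_z-\gamma_*=-2|\alpha_z|$, and (6.9)–(6.11) give
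$$n|J(\hat z,\hat\gamma)|=2|\alpha_z|\,|A_\theta(z)|\,\Big|\sum_s(\Psi_z[xg_{\gamma_*}])_s\epsilon_s\Big|+o_{\mathbb P}(1).$$
The main term has limiting second moment $2|\alpha_z||A_\theta(z)|^2=\sqrt{\det H_z}$. This proves part 2.

If $z$ is entering, then $\gamma_z=\gamma_*$, and the same equations give $\hat Q=O_{\mathbb P}(1/\log N)$. The limits in part 2 have no atom at zero. Hence all declared signs are correct with probability tending to one.

*Step 5: the pinned zero.* Let $z$ be entering and put $L=-iA_\theta(z)\Xi(0,\gamma_*)$. By (6.9) and (6.11), for every $\varepsilon>0$ there is $M\ge1$ such that, with probability at least $1-\varepsilon$,
$$|L|\ge1/M,\qquad |\Phi(\zeta,\hat\gamma)-L\zeta|\le M(|\zeta|^2+\delta)\quad\text{for }|\zeta|\le1.\tag{6.12}$$
On the annulus $3M^2\delta\le|\zeta|\le1/(3M^2)$, the last bound is smaller than $|L\zeta|$. So $\Phi(\cdot,\hat\gamma)$ has no zero there. By Rouché's theorem it has exactly one zero with $|\zeta|<3M^2\delta$.

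With probability tending to one, the real-linear map $y\mapsto\hat\gamma y_1+iy_2$ and its inverse are bounded by a constant. By (6.10), $J(\cdot,\hat\gamma)$ then has one zero within $C\delta/n=CN^{-1+\eta}$ of $z$, and no other within $c/n$. Since $|\hat z-z|=o_{\mathbb P}(1/n)$, this zero is $\check z$. ∎

### 6.7. Proof of Theorem 5.2

By the two-point testing bound, it suffices to construct $A_N$ such that $|z_N-z|\asymp r_N$ and the two laws are within total variation distance $1/2$.

*Case 1.* Take $A_N=A+\varepsilon_N$, where $\varepsilon_N=c_0r_N$ and $0<c_0\le1$. By the implicit function theorem, $A_N$ has an exiting zero $z_N\to z$. Since $|A(z_N)|=\varepsilon_N$, (2.2) gives $|z_N-z|\asymp r_N$.

The covariance matrix changes by $\varepsilon_NP(T+T^*)P+\varepsilon_N^2P$. We have $\|TP\Sigma^{-1/2}\|=1$, and Theorem 3.1 gives $\operatorname{tr}\Sigma^{-1}\le CN\log N$. So the norm in (6.6) is at most
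$$2\varepsilon_N(\operatorname{tr}\Sigma^{-1})^{1/2}+\varepsilon_N^2\operatorname{tr}\Sigma^{-1}\le Cc_0.$$
It remains to choose $c_0$ small.

*Case 2.* We move the zero without changing the law, using the normalized lattice filter of [GM75]. Take $\kappa$ as in (6.8), put $\kappa_c=(1-\kappa^2)^{1/2}$, and define
$$\epsilon_t^*=\kappa(t/N)\epsilon_t+\kappa_c(t/N)Y_{t-1},\qquad Y_t=\kappa_c(t/N)\epsilon_t-\kappa(t/N)Y_{t-1},\qquad t\in\mathbb Z.$$
Since $|\kappa|<1/2$, the recursion has a causal solution, and $\mathbb EY_t^2=1$ by telescoping. Each step is an orthogonal transformation, so $\epsilon_t^*$ has variance $1$ and is orthogonal to $Y_t$. Every later $\epsilon^*_{t'}$ is a linear combination of $Y_t,\epsilon_{t+1},\dots,\epsilon_{t'}$. Hence the $\epsilon_t^*$ are i.i.d. standard Gaussian.

The filter taking $\epsilon$ to $\epsilon^*$ is
$$U_N(u,\theta)=\kappa(u)+\kappa_c(u)\sum_{j\ge1}\kappa_c(u-j/N)\prod_{l=1}^{j-1}\{-\kappa(u-l/N)\}\,e^{ij\theta}.$$
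It satisfies (a) uniformly in $N$, and $U_N=U+O(1/N)$ together with all derivatives.

The series $\sum_ja_j(t/N)\epsilon^*_{t-j}$ has exactly the law of $X$. As a function of $\epsilon$, its filter is
$$A_N=\sum_ja_j(u)e^{ij\theta}U_N(u-j/N,\theta)=U_N\Big\{A+\frac1N\frac{iU_u}{U}A_\theta+O(N^{-2})\Big\}.$$
This is a regular sequence converging to $UA$, so it has an entering zero $z_N\to z$. Since $\sin\theta_z\ne0$, the last display and (6.8) give $|A(z_N)|\asymp1/N$. By (2.2), $|z_N-z|\asymp1/N$. ∎

### 6.8. Proof of Corollary 5.5

The only zero is $z=(\vartheta,0)$, with $\gamma_z=1$. Put $u_*=\vartheta-1/(2N)$ and $v_t=\exp\{-(t-u_*N)^2/(2N)\}$. Then $v_{t-1}=e^{t/N-\vartheta}v_t$, so
$$X(v)=v_N\epsilon_N-v_0\epsilon_0=O_{\mathbb P}(e^{-cN}).$$
By (6.10), $\Phi(\zeta_0,1)=O_{\mathbb P}(e^{-cN})$ at $\zeta_0=-1/(2n)$, after decreasing $c$. By (6.11), $\partial_\zeta\Phi(\zeta_0,1)=L+o_{\mathbb P}(1)$, and the second derivative is $O_{\mathbb P}(1)$ uniformly on $|\zeta|\le2$.

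So (6.12) holds for $\Phi(\zeta_0+\cdot,1)$, with $\partial_\zeta\Phi(\zeta_0,1)$ in place of $L$ and $e^{-cN}$ in place of $\delta$. Step 5 of Section 6.6 now gives $\check u-u_*=O_{\mathbb P}(e^{-cN})$. ∎

## Appendix A. Supplemental Material

Write $\langle x\rangle=1+|x|$. Below, $c_j$ denotes a sequence that decays faster than every power of $|j|$ and may change from line to line. For $B\in\mathcal S$, each derivative of $b_j$ is bounded by such a sequence.

### A.1. Proof of Lemma 6.1

Let $d_j=\overline{b_{-j}}$ be the Fourier coefficients of $\bar B$. With $j=t-s$,
$$(T_B^*)_{st}=d_j(s/N)=d_j(t/N)-\frac jNd_j'(t/N)+O(c_jN^{-2}).$$
Multiplication of Fourier coefficients by $j$ corresponds to $-i\partial_\theta$. Schur's bound gives the first expansion.

If $E$ has Fourier coefficients $\hat E_j$, then $(T_BT_E)_{st}=\sum_rb_{r-s}(r/N)\hat E_{t-r}(t/N)$. Substitute
$$b_{r-s}(r/N)=b_{r-s}(t/N)-\frac{t-r}Nb_{r-s}'(t/N)+O\Big(c_{r-s}\frac{(t-r)^2}{N^2}\Big).$$
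The first two terms give $T_{BE}$ and $\frac iNT_{B_uE_\theta}$. The remainder has entries $O(c_{t-s}N^{-2})$. ∎

### A.2. Proof of Lemma 6.2

With $x=(s-uN)/n$,
$$(T_B\Psi_wg)_s=n^{-1/2}e^{i\theta s}\sum_jb_j(u+x/n+j/N)\,g(x+j/n)\,e^{ij\theta}.$$
Taylor's theorem gives
$$b_j(u+x/n+j/N)=b_j(u)+n^{-1}xb_j'(u)+O(c_j\langle x\rangle^2/N),$$
$$g(x+j/n)=g(x)+n^{-1}jg'(x)+O(\langle j\rangle^6\langle x\rangle^{-4}/N).$$
Multiplying and summing over $j$ yields the stated terms. The error in coordinate $s$ is $O(n^{-1/2}\langle x\rangle^{-2}/N)$, which has $\ell^2$ norm $O(1/N)$.

When $u=u'$, both assertions on inner products follow from Poisson summation applied to the Schwartz function $g\,\overline{\tilde g}$. When $u\ne u'$, the two windows are $n|u-u'|$ window lengths apart, and their rapid decay gives the claim. ∎

### A.3. Proof of Lemma 6.3

Let $M_B=\int B(w)\psi_w\psi_w^*\,d\mu$. Integrate over $\theta$ and substitute $u=(s+t)/(2N)+x/n$. With $j=t-s$,
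$$(M_B)_{st}=\int b_j\Big(\frac{s+t}{2N}+\frac xn\Big)\,\tau\Big(x+\frac j{2n}\Big)\tau\Big(x-\frac j{2n}\Big)\,dx.$$
For $B=1$ this is the identity matrix, which proves the first assertion.

In general, the product of the two tapers is even in $x$, is supported in $[-1/2,1/2]$, and has integral $1+O(j^2/N)$. The linear Taylor term in $x/n$ therefore integrates to zero, and $(M_B)_{st}=b_j(t/N)+O(c_j/N)$. Hence $\|M_B-T_B\|=O(1/N)$.

Apply this to $|B|^2$, and use $T_B^*T_B=T_{|B|^2}+O(1/N)$ from Lemma 6.1. ∎

### A.4. Proof of Lemma 6.4

On the stated set, $P\psi_w=\psi_w$. By (6.2) and Lemma 6.2,
$$T^*T\psi_w=F(w)\psi_w+n^{-1}\Psi_w[F_u(w)x\tau-iF_\theta(w)\tau']+O(1/N).$$
Take the inner product with $\psi_w$. Since $\int x\tau^2=\int\tau\tau'=0$, we get $\mathbb EI(w)=F(w)+O(1/N)$. Since $|\nabla F|\le C\sqrt F$, the same expansion gives
$$\|T^*T\psi_w\|\le C\{F(w)+1/N\}.\tag{A.1}$$

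By (6.1), $\int\phi I\,dw=\sum_{s,t}M_{st}\epsilon_s\epsilon_t$, where $M=\int\phi(w)(T\psi_w)(T\psi_w)^*dw$ is Hermitian and of trace class.

Whittle's inequality [Whi60] concerns a real quadratic form in independent centered variables with bounded moments of order $2p$. It bounds the $L^p$ norm of the centered form by $C_p$ times the Hilbert–Schmidt norm of its matrix. We apply it to finite sections of $\operatorname{Re}M$ and pass to the limit.

Finally, $|\phi(w)\phi(w')|\le\{\phi(w)^2+\phi(w')^2\}/2$ and Lemma 6.3 give
$$\|M\|_{\rm HS}^2=\iint\phi(w)\phi(w')\,|\langle T^*T\psi_w,\psi_{w'}\rangle|^2\,dw'\,dw\le\frac{2\pi}N\int\phi(w)^2\,\|T^*T\psi_w\|^2\,dw.$$
Together with (A.1), this proves the lemma. ∎
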